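# Constrained Weighted Completion Times with Few Job Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to minimize one weighted sum of job completion times on a single machine under a budget on a second one, when the $n$ jobs fall into $k$ types with multiplicities given in binary. The problem is easy for two types and NP-hard for three. For every fixed $k$ it has a fully polynomial time approximation scheme that never exceeds the budget. We also ask how often the budget can force the machine to switch between types. For every fixed $k$, some optimal schedule switches only $2^{O(\sqrt{\log\log n})}$ times. For every fixed $k\ge 36$, this is tight up to the constant in the exponent.

## 1 Introduction

A single machine has to process $n$ jobs of $k$ types. There are $n_a$ jobs of type $a$, each with processing time $p_a$ and two weights $w_a,u_a$. All these numbers are positive integers written in binary. A schedule is a word $\pi$ in which letter $a$ occurs $n_a$ times. We describe it by listing its *runs*, the maximal blocks of equal letters. Given an integer budget $U$, we want to

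$$\text{minimize } w(\pi)=\sum_j w_jC_j \quad\text{subject to}\quad u(\pi)=\sum_j u_jC_j\le U, \tag{1}$$

where $C_j$ is the completion time of job $j$. This is the high-multiplicity form of problem CWSCT of Levin & Woeginger [9].

Without the budget, Smith's rule [14] gives an optimal schedule with one run per type. How many runs can a single budget force, and does the problem stay easy when there are few types?

For $a\ne b$, let $x_{ab}$ count the pairs in which an $a$-job precedes a $b$-job. Then

$$w(\pi)=\sum_a p_aw_a\binom{n_a+1}{2}+\sum_{a\neq b}p_aw_b\,x_{ab}. \tag{2}$$

Since $x_{ab}+x_{ba}=n_an_b$, there is an easily computed constant $c_0$ with

$$w(\pi)=c_0+\sum_{a<b}(p_aw_b-p_bw_a)\,x_{ab}. \tag{3}$$

The same formulas hold for $u$. Two words are *equivalent* if they have the same numbers $n_a$ and $x_{ab}$. In combinatorics on words this is called 2-binomial equivalence. Logarithms are to base 2.

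**Our Results.** Section 2 shows that (1) is polynomially solvable for two types and NP-hard for three types, where an instance consists of just thirteen integers. Section 3 gives a fully polynomial time approximation scheme (FPTAS) for every fixed $k$.

Let $f_k(n)$ be the least number such that every feasible instance with at most $k$ types and at most $n$ jobs has an optimal schedule with at most $f_k(n)$ runs. Sections 4–6 prove that

$$f_k(n)=2^{\Theta(\sqrt{\log\log n})}\qquad\text{for every fixed }k\ge36.$$

The upper bound holds for every fixed $k$. The same function gives the worst-case number of runs needed to represent an equivalence class of words.

**Known Results.** Levin & Woeginger [9] prove NP-hardness of CWSCT by a reduction that needs unboundedly many types. They also describe a Lagrangian approximation method for explicitly listed jobs, which we do not use. Hermelin et al. [5] study two-agent versions in which one agent has few jobs.

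High-multiplicity scheduling was studied by Hochbaum & Shamir [6]. Goemans & Rothvoss [3] solve bin packing and several scheduling problems in polynomial time for any fixed number of types. Koutecký & Zink [7] prove that makespan minimization on related machines is NP-hard with six job types. There the input also lists an unbounded number of machine speeds.

The closest results on runs concern words. Lejeune, Rigo & Rosenfeld [8, Corollary 20] construct ternary words with doubly exponential run lengths that are alone in their equivalence classes. So $\Omega(\log\log n)$ runs may be needed. Lohrey & Thumm [10, Lemma 5.7] give an upper bound that is $O(\log n)$ for a fixed alphabet. We improve this upper bound, and for fixed $k\ge36$ we show that neither bound has the right order. Shafrir [13] shows, in the language of nilpotent groups, that a single linear combination of the $x_{ab}$ can be preserved with a number of runs that depends only on $k$ and the coefficients.

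## 2 NP-hardness for Three Types

Two types cause no difficulty. The words $a^{q}b^{n_b-r}ab^{r}a^{n_a-q-1}$ realize every value $x_{ab}=qn_b+r$ between $0$ and $n_an_b$. Both criteria are affine in $x_{ab}$, so (1) is an integer linear program in one variable.

For three types, we first note that a budget can ask for an exact objective value.

**Lemma 1.** *Given the $n_a,p_a,w_a$ and an integer $V$, one can compute in polynomial time positive integer weights $u_a$ and a budget $U$ such that $\pi$ is feasible if and only if $w(\pi)\ge V$.*

*Proof.* By (3), the sum $Q=\sum_jp_jC_j$ does not depend on the schedule. Take $\lambda=1+\max_aw_a$, $u_a=\lambda p_a-w_a$ and $U=\lambda Q-V$. ∎

We reduce from QUADRATIC CONGRUENCES: given positive integers $\alpha,\beta,\gamma$, is there an integer $\sigma$ with $1\le\sigma\le\gamma$ and $\sigma^2\equiv\alpha\pmod\beta$? Manders & Adleman [11] proved this problem NP-complete; see also [2, problem AN1].

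Put $\Delta=\alpha\gamma^2+1$, $\Gamma=\alpha+\Delta$ and $T=\beta\Gamma\gamma$. Define three affine functions of an integer $\sigma$:

$$t=\beta(T+\sigma),\qquad e=T^3+1-\alpha(T+\sigma),\qquad g=T^3+\Gamma\sigma-\alpha(T+\sigma).$$

**Lemma 2.** *The congruence instance has answer YES if and only if there are integers $\sigma\le\gamma$ and $s$ with $e\le ts\le g$.*

*Proof.* The two inequalities say that

$$T^3+1\le (T+\sigma)(\beta s+\alpha)\le T^3+\Gamma\sigma.$$

This forces $\sigma\ge1$. For $1\le\sigma\le\gamma$ the range contains fewer than $T+\sigma$ integers. Since $\Gamma\ge\gamma^2$, one of them is

$$T^3+\sigma^3=(T+\sigma)(T^2-T\sigma+\sigma^2).$$

So the inequalities hold exactly when $\beta s+\alpha=T^2-T\sigma+\sigma^2$. As $\beta$ divides $T$, such an $s$ exists exactly when $\sigma^2\equiv\alpha\pmod\beta$. ∎

Next put

$$D=2T^3,\qquad B=\beta(T+\gamma),\qquad R=13\Delta B^3D^2,\qquad C=R+D,$$
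$$H=\beta R-\alpha,\qquad A=R+HBR^2,\qquad G=\beta(A-R)+\Delta.$$

For $-T\le\sigma\le\gamma$ we have $0\le t\le B$ and $|e|,|g|\le D$. Moreover,

$$\gcd(G,H)=\gcd(\Delta,H)=\gcd(\Delta,\alpha)=1.$$

The three types $a,b,c$ have multiplicities $A,B,C$. Define

$$X(\sigma)=(B-t)A+tR-g,\qquad Y(\sigma)=tR+e.$$

These are affine functions of $\sigma$ with slopes $-G$ and $H$.

**Lemma 3.** *The congruence instance has answer YES if and only if some schedule and some integer $\sigma$ satisfy*

$$x_{ab}=X(\sigma),\qquad x_{bc}=Y(\sigma),\qquad x_{ac}=R^2. \tag{4}$$

*Proof.* Let $\sigma$ and $s$ be as in Lemma 2. Then $2\le t\le B$ and $|s|\le D$. We start from a cyclic word of the kind familiar from nontransitive dice [15]:

$$c^{D-s}\;a^{R-s}\;b^{t}\;c^{R+s}\;a^{A-R+s}\;b^{B-t}.$$

It has

$$x_{ab}=X(\sigma)+(g-ts),\qquad x_{bc}=Y(\sigma)+(ts-e),\qquad x_{ac}=R^2-s^2.$$

Move the first $b$ left by $g-ts\le2D$ places, the $t$-th $b$ right by $ts-e\le2D$ places, and the last $c$ right by $s^2$ places. The runs are long enough that these moves do not interfere, and the result satisfies (4).

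Conversely, suppose that (4) holds. Since $Y(-T)=T^3+1<H$ and $X(\gamma)\le BR+D<G$, nonnegativity of the counts gives $-T\le\sigma\le\gamma$.

Let $r_l$ be the number of $a$'s before the $l$-th $b$, and let $q_l$ be the number of $c$'s after it. The $r_l$ are nondecreasing with sum $X(\sigma)$. The $q_l$ are nonincreasing with sum $Y(\sigma)$. Also $r_lq_l\le x_{ac}=R^2$.

Suppose that exactly $m$ of the $q_l$ are positive. From $Y(\sigma)\le mC$ we get

$$(t-m)R\le(B+1)D<R.$$

From $X(\sigma)\le mR^2+(B-m)A$ we get

$$(m-t)A\le BR^2+D<A.$$

Hence $m=t$. Moreover $t\ge1$, because $Y(-T)>0$. It follows that

$$\sum_{l\le t}r_l\ge tR-g,\qquad \sum_{l\le t}q_l=tR+e. \tag{5}$$

Write $r_t=R+\rho$ and $q_1=R+s$. Then (5) gives $t\rho\ge-g$ and $ts\ge e$. It remains to show $\rho+s\le0$, for then $e\le ts\le-t\rho\le g$ and Lemma 2 applies.

Let $F=2BD$. By (5) and $q_l\le R+D$, we have $q_t\ge R-BD$. Therefore $r_t\le R^2/q_t\le R+F$, and (5) gives $r_1\ge R-BF$. Thus

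$$|\rho|,|s|\le F,\qquad q_1-q_t\le F,\qquad r_t-r_1\le2BF.$$

Counting the pairs $ac$ separated by the first or the $t$-th $b$, we obtain

$$\begin{aligned}R^2&\ge r_1q_1+(r_t-r_1)q_t\\&=r_tq_1-(r_t-r_1)(q_1-q_t)\\&\ge R^2+R(\rho+s)-3BF^2.\end{aligned}$$

As $3BF^2<R$, the integer $\rho+s$ is at most $0$. ∎

Finally we express (4) as one objective value. Let $V_0=HX(0)+GY(0)$ and $M=HAB+GBC+|V_0|+1$. Set

$$(p_a,w_a)=(M,M),\qquad (p_b,w_b)=(G+H,\,G+2H),\qquad (p_c,w_c)=(M,2M).$$

By (3),

$$w(\pi)=c_0+M\,(Hx_{ab}+Gx_{bc}+Mx_{ac}).$$

Let $V=c_0+M(V_0+MR^2)$. By the choice of $M$, we have $w(\pi)=V$ exactly when $x_{ac}=R^2$ and $Hx_{ab}+Gx_{bc}=V_0$. Since $G$ and $H$ are coprime, this means that (4) holds for some integer $\sigma$.

With the budget of Lemma 1, a feasible schedule of cost at most $V$ therefore exists if and only if the congruence instance has answer YES. All numbers in the reduction have polynomial length. We have proved the following.

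**Theorem 1.** *With binary multiplicities, CWSCT is polynomially solvable for two job types. It is NP-hard for three job types, even if two of them have the same processing time.*

## 3 The Fully Polynomial Time Approximation Scheme

Let $0<\varepsilon\le1$ and $\delta=\varepsilon/7$. Number the jobs of each type in the order in which they are processed.

Cut $\{1,\dots,n_a\}$ into consecutive intervals of the form $[i,\lfloor(1+\delta)i\rfloor]$, truncating the last one. Take the common refinement of this partition and its mirror image, and call its parts *batches*. Each type has $O(1+\delta^{-1}\log n)$ batches. The ranks of two jobs in a batch differ by a factor of at most $1+\delta$, whether they are counted from the front or from the back.

A schedule is *batched* if the jobs of every batch are consecutive. The next lemma uses independent rounding in the style of Schulz & Skutella [12]. One criterion is preserved in expectation, and the other is nearly preserved in every outcome.

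**Lemma 4.** *For every schedule $\pi$ there is a batched schedule $\pi'$ with $u(\pi')\le u(\pi)$ and $w(\pi')\le(1+\delta)^2w(\pi)$.*

*Proof.* Choose a representative of every batch, independently and uniformly at random. Let $\pi'$ process the batches in the order in which their representatives occur in $\pi$. Batches of the same type keep their order.

For batches $I,J$ of different types, the probability that $I$ precedes $J$ is the fraction of pairs in $I\times J$ that have this order in $\pi$. So every $x_{ab}$ is preserved in expectation, and some outcome has $u(\pi')\le u(\pi)$.

Now fix any outcome and types $a\ne b$. Call $(i,j)$ a *pair* of a schedule if the $i$-th $a$-job from the front precedes the $j$-th $b$-job from the back. Decreasing $i$ or $j$ preserves this property. Hence $x_{ab}$ is the area of the union of the rectangles $[0,i]\times[0,j]$ over all pairs.

If $(i,j)$ is a pair of $\pi'$, then the two representatives form a pair $(i',j')$ of $\pi$ with $i\le(1+\delta)i'$ and $j\le(1+\delta)j'$. So the union for $\pi'$ lies inside the union for $\pi$ scaled by $1+\delta$. Thus $x_{ab}(\pi')\le(1+\delta)^2x_{ab}(\pi)$, and (2) gives the bound on $w$. ∎

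Form an acyclic digraph whose vertices record how many batches of each type are complete. A vertex determines the current time $P$. An arc appends the next batch of some type $a$. If this batch has $m$ jobs, their completion times sum to $mP+p_a\binom{m+1}{2}$. The *cost* of the arc is $w_a$ times this sum, and its *delay* is $u_a$ times this sum. The source–sink paths are the batched schedules, and there are $O(1+\delta^{-1}\log n)^k$ vertices.

Hassin's algorithm [4] takes an acyclic digraph with positive integer costs and delays. If some source–sink path has delay at most $U$, it returns such a path whose cost is within a factor $1+\delta$ of the cheapest one. Its running time is polynomial in the input size and $1/\delta$. Since $(1+\delta)^3\le1+\varepsilon$, Lemma 4 gives our second result.

**Theorem 2.** *For every fixed number of job types, CWSCT with binary multiplicities has an FPTAS. On a feasible instance, the returned schedule satisfies $u(\pi)\le U$.*

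## 4 Few Runs Suffice

Fix an equivalence class of words of length at most $n$ over $k$ letters, where $n,k\ge2$. Among its words with the least number $r$ of runs, choose one that maximizes the sum of the squared run lengths. A similar extremal choice appears in [13]. The pigeonhole step below is that of Siegel's lemma, used for integer cones by Eisenbrand & Shmonin [1].

**Lemma 5.** *Let $m,d\ge1$ be integers. Suppose that the chosen word has $s$ disjoint pairs of runs of one letter $a$. Suppose that all these runs have length at least $m$, and that at most $d$ jobs lie between the two runs of any pair. Then $(m+1)^s\le(smd+1)^{k-1}$.*

*Proof.* Let $v_i\in\mathbb Z^{k-1}$ count the other letters between the runs of the $i$-th pair. The sums $\sum_i\lambda_iv_i$ with $\lambda\in\{0,\dots,m\}^s$ lie in $\{0,\dots,smd\}^{k-1}$. If the inequality fails, two of them coincide. Then some integer vector $\lambda\ne0$ has $|\lambda_i|\le m$ and $\sum_i\lambda_iv_i=0$.

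For every $i$, subtract $\lambda_i$ from the length of the first run of pair $i$ and add it to the length of the second. This gives an equivalent word, and so does the same operation with $-\lambda$. No run is created, so by minimality none disappears. On average over the two words, the sum of squares grows by $2\sum_i\lambda_i^2>0$, a contradiction. ∎

We apply the lemma on a sequence of scales. Let $L=\lceil\sqrt{\log\log 2n}\,\rceil$ and $q=2^L$. Put $m_h=2^{q^{L-h}}$ for $0\le h\le L$, and $m_{L+1}=1$. Then $m_0>n$ and $m_h\le(m_{h+1}+1)^q$. Let $r_h$ count the runs of length at least $m_h$, so that $r_0=0$ and $r_{L+1}=r$.

The runs of length at least $m_h$ cut the rest of the word into at most $r_h+1$ pieces, each with at most $rm_h$ jobs. Within every piece, pair off runs that have the same letter and length at least $m_{h+1}$. At most $k$ such runs per piece remain unpaired. If a letter receives $s\le r$ pairs in total, Lemma 5 gives

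$$(m_{h+1}+1)^s\le\bigl(r^2(m_{h+1}+1)^{q+1}\bigr)^k.$$

Hence $s\le k(q+1+2\log r)$, and so

$$r_{h+1}\le(k+1)r_h+3k^2(q+1+2\log r).$$

Solving this recurrence and using $q+1+2\log r\le4q\sqrt r$, we get

$$\sqrt r\le12k(k+1)^{L+1}2^L\le(2k+2)^{L+3}.$$

**Theorem 3.** *For $n,k\ge2$, every word of length at most $n$ over $k$ letters is equivalent to a word with at most $(2k+2)^{2L+6}$ runs, where $L=\lceil\sqrt{\log\log 2n}\,\rceil$.*

## 5 Many Runs Are Necessary

In Section 4 the number of runs was allowed to multiply at every scale. We now construct a word for which this cannot be avoided.

Fix $L\ge2$ and put $K=2^{L+5}$. Let $N_h=K$ for $h>L$. For $h=L,\dots,1$, let

$$Z_h=N_{h+1}^K,\qquad N_h=KZ_h.$$

The 36 letters are $a_{c,i},z_{c,i},b_{c,i}$, with *colour* $c\in\mathbb Z/3$ and *index* $i\in\{1,2,3,4\}$. Colours are always read modulo 3.

Take a complete binary tree with levels $1,\dots,L$, and number the nodes on each level starting from 1. The $j$-th node $v$ on level $h$ has four *walls*

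$$X_i=a_{h,i}^{\,A_v}\;z_{h,i}^{\,2Z_h+1}\;b_{h,i}^{\,A_v},\qquad\text{where } A_v=N_{h+1}^{4(j+1)}.$$

Their jobs *belong to* $v$ and have *level* $h$. The middle job of a wall is its *pivot*. If $v'$ and $v''$ are the children of $v$, put

$$\pi_v=X_1\,\pi_{v'}\,X_2\,X_3\,\pi_{v''}\,X_4.$$

At a leaf the two child words are empty. The pivots of $X_1,X_2$ *flank* $\pi_{v'}$, and those of $X_3,X_4$ flank $\pi_{v''}$.

Let $\pi$ be the word of the root. Since $A_v\le Z_h$, level $h$ has at most $10\cdot2^LZ_h$ jobs. By induction, at most $N_h$ jobs have level $h$ or more.

The idea is as follows. The $z$-runs on a level have equal lengths, which limits how many jobs can pass their pivots. The outer runs have rapidly increasing lengths, which encode these limited numbers as digits.

Let $\pi'$ be equivalent to $\pi$, and identify the $l$-th occurrence of each letter in $\pi$ with its $l$-th occurrence in $\pi'$. Two jobs *cross* if their orders in $\pi$ and $\pi'$ differ. Jobs with the same letter never cross. Unless stated otherwise, positions refer to $\pi$. Level $h$ is *firm* if no pivot of level $h$ crosses a job of colour $h+1$. We use three facts.

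**(F1)** Declare one of the two orders of a pair of distinct letters *regular*. Then exactly half of the crossings between these letters are irregular in $\pi$. This restates equivalence.

**(F2)** A job that crosses a pivot of level $h$ crosses more than $Z_h$ jobs of the pivot's run. Indeed, it lies outside that run, and the jobs of the run keep their order.

**(F3)** Let $v$ be a node on level $m\ge2$, and let level $m-1$ be firm. Let $t$ be a job of colour $m$ in $\pi_v$. Then every job that crosses $t$ lies between the two pivots flanking $\pi_v$, or crosses one of them. Indeed, $t$ remains between these pivots in $\pi'$.

**Lemma 6.** *Let $1\le g\le L$, and let levels $1,\dots,g-1$ be firm. Then at most $4KN_{g+3}$ jobs of colour $g$ cross a pivot of level $g$. No job of colour $g$ crosses a pivot of level $g-3,g-6,\dots$.*

*Proof.* For letters of colour $g$, declare their order in $X_1X_2X_3X_4$ regular. Consider an irregular crossing of jobs $s,t$ of this colour, with $\mathrm{level}(s)\le\mathrm{level}(t)$. They belong to different nodes.

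Let $m=\min\{\mathrm{level}(t),g\}$, and let $v$ be the node on level $m$ with $t$ in $\pi_v$. We claim that $s$ also lies in $\pi_v$. This is trivial for $m=1$. Otherwise $s$ crosses neither flanking pivot, by firmness. So it lies between them by (F3), and its colour places it in $\pi_v$.

As $s$ and $t$ do not both belong to $v$, we have $\mathrm{level}(t)>m$. Hence $m=g$, the level of $s$ is at least $g$, and the level of $t$ is at least $g+3$.

By (F1), there are at most $2N_gN_{g+3}$ crossings within colour $g$. Each involves two jobs. By (F2), at most $4N_gN_{g+3}/Z_g=4KN_{g+3}$ jobs of colour $g$ cross a pivot of level $g$. The second assertion follows from (F2), since $2N_gN_{g+3}<Z_i$ for $i\le g-3$. ∎

Let $\varphi_i$ be the number of jobs of level $i$ that cross a pivot of level $i+1$. Put $\varphi_i=0$ for $i\le0$.

**Lemma 7.** *Let $1\le g<L$, and let levels $1,\dots,g$ be firm. Then every positive $l\in\{g,g-3,\dots\}$ satisfies*

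$$\varphi_l\,Z_{l+1}\le10KN_{g+1}N_{g+3}+2\sum_{\substack{i=g-2,\,g-5,\dots\\ i\ge1}}\varphi_iN_{i+2}.$$

*Proof.* By (F2), the left side is at most the number of crossings between a job $s$ of colour $g$ and a job $t$ of colour $g+1$. Declare "$s$ before $t$" regular if the letter of $s$ has index 1 or 3. Otherwise declare "$s$ after $t$" regular. We count irregular crossings according to the smaller level $i$ of the two jobs.

*Case 1: $i\le g$ is the level of $t$.* Then $i\in\{g-2,g-5,\dots\}$, and $s$ lies in $\pi_v$ for a node $v$ on level $i+2$. No job of level $i$ lies between the pivots flanking $\pi_v$. By (F3), $t$ crosses one of them. This gives at most $\varphi_iN_{i+2}$ crossings for each $i$.

*Case 2: $i\le g$ is the level of $s$.* Then $t$ lies in $\pi_v$ for a node $v$ on level $i+1$. If $s$ were between the flanking pivots, it would be in a wall adjacent to $\pi_v$, and the pair would be regular. By (F3), $s$ therefore crosses a pivot of level $i$. Lemma 6 forces $i=g$ and leaves at most $4KN_{g+3}N_{g+1}$ crossings.

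*Case 3: $i>g$.* There are at most $N_{g+3}N_{g+1}$ such pairs.

Adding these bounds and applying (F1) proves the lemma. ∎

**Lemma 8.** *Let $1\le h<L$, and let levels $1,\dots,h-1$ be firm. Suppose that $\varphi_{h-2}\le10K^2N_{h+1}$ and that $\varphi_i=0$ for all $i\le h-5$. Then level $h$ is firm.*

*Proof.* Fix a letter $y$ of colour $h+1$. For a job $t$, let $d(t)$ be the number of $y$'s before $t$ in $\pi'$ minus the corresponding number in $\pi$. By equivalence, $d$ sums to zero over the jobs of each letter.

Let $t$ have colour $h$ and level at least $h$. Suppose that a $y$-job of level $i<h$ crosses $t$. As in Case 1 above, it crosses a pivot of level $i+1$. The hypothesis on $\varphi$ forces $i=h-2$. All other $y$-jobs crossing $t$ have level at least $h+1$. Hence

$$|d(t)|\le\varphi_{h-2}+N_{h+1}\le E,\qquad\text{where } E=11K^2N_{h+1}. \tag{6}$$

Fix an index, and let $a,z,b$ be the letters of colour $h$ with that index. Let $d_j$ be the value of $d$ at the $z$-pivot of the $j$-th node on level $h$. Put $S=N_{h+1}^4$, so that $S>E$. The $a$-run and the $b$-run of that node have length $S^{j+1}$.

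If an $a$-job $t$ does not cross the pivot $P$ of its own wall, then $d(t)\le d(P)$. This holds because the wall contains no $y$. We now sum $d$ over all $a$-jobs.

- An $a$-job of level less than $h$ does not cross its pivot $P$, by Lemma 6. Firmness gives $d(P)=0$, so the job contributes at most $0$.
- An $a$-job of the $j$-th node on level $h$ contributes at most $d_j$, unless it crosses its pivot. By Lemma 6 there are at most $4KN_{h+3}$ exceptions in total. By (6), each contributes at most $2E$ extra.
- At most $N_{h+3}$ of the $a$-jobs have larger level, and each contributes at most $E$.

Since $(8K+1)N_{h+3}\le E$, we get $\sum_jS^{j+1}d_j\ge-E^2$. The mirror argument for the $b$-jobs gives $\sum_jS^{j+1}d_j\le E^2$.

This sum is a multiple of $S^2>E^2$, so it is zero. As $|d_j|\le E<S$, every $d_j$ is zero. The $y$-jobs keep their order, so none of them crosses one of these pivots. The letter $y$ and the index were arbitrary. ∎

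We now prove the following statement by induction on $h=1,\dots,L$:

> Levels $1,\dots,h-1$ are firm, $\varphi_i=0$ for $i\le h-5$, and $\varphi_{h-3}\le10K^2N_h$.

It is trivial for $h=1$. Assume it for some $h<L$. If $h\ge5$, Lemma 7 with $g=h-1$ and $l=h-4$ gives

$$\varphi_{h-4}Z_{h-3}\le10KN_hN_{h+2}+20K^2N_hN_{h-1}\le30K^2N_{h-2}^2<Z_{h-3}.$$

Hence $\varphi_{h-4}=0$. If $h\ge3$, Lemma 7 with $g=l=h-2$ then gives

$$\varphi_{h-2}\le10KN_{h-1}N_{h+1}/Z_{h-1}=10K^2N_{h+1}.$$

For smaller $h$, these two conclusions hold by convention. By Lemma 8, level $h$ is firm, which completes the induction.

In particular, level $L-1$ is firm. Choose one job from each of the $2^{L-1}$ leaves. Any two of them are separated by a pivot of level $L-1$. This pivot has a different colour and still separates them in $\pi'$. So $\pi'$ has at least $2^{L-1}$ runs.

Finally, $N_h\le N_{h+1}^{2K}$ gives $\log N_1\le(2K)^{L+1}$, and so

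$$\log\log N_1\le(L+1)(L+6)\le(L+4)^2.$$

Given $n$, take $L=\lfloor\sqrt{\log\log n}\rfloor-4$. If $L\ge2$, the word $\pi$ has length at most $n$ and proves the next theorem. If $L<2$, the theorem is trivial.

**Theorem 4.** *For every $n\ge2$ there is a word of length at most $n$ over 36 letters such that every equivalent word has at least $2^{\sqrt{\log\log n}-6}$ runs.*

## 6 From Words Back to Schedules

By (2), equivalent schedules agree in both criteria. So Theorem 3 gives an upper bound on $f_k(n)$.

Conversely, every equivalence class is the set of optimal schedules of some instance. Let $\pi$ be a word of length at most $n$ that uses the letters $1,\dots,k$. Put

$$M=n^2+1,\qquad p_a=M^a,\qquad w_a=M^{ka}.$$

The coefficients $p_aw_b=M^{a+kb}$ in (2) are distinct powers of $M$, and every $x_{ab}$ is less than $M$. So the objective value determines the equivalence class. After applying Lemma 1 with $V=w(\pi)$, the optimal schedules are exactly the words equivalent to $\pi$. Theorem 4 therefore gives a lower bound on $f_k(n)$.

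**Theorem 5.** *For every fixed $k$, we have $f_k(n)\le2^{O(\sqrt{\log\log n})}$. For every fixed $k\ge36$, we have $f_k(n)=2^{\Theta(\sqrt{\log\log n})}$.*

The upper bound provides short certificates, so the decision version of (1) with at most $k$ types is NP-complete for every fixed $k\ge3$. We have not tried to minimize the constant 36, and we do not determine the growth of $f_k$ for $3\le k\le35$.
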